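\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\sgn{\mathop{\rm sgn}}
\def\lam{\lambda}
\def\eps{\epsilon}
\def\hbeta{\widehat\beta}
\def\hw{\widehat w}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\def\qed{\hfill$\Box$}

\begin{document}

\centerline{\bf\large Exact Absolute Penalized Convex Minimization}
\centerline{\bf\large With Flexible Weights}
\centerline{\bf\large And The Lasso In Strongly Polynomial Time}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\it Abstract:}
An algorithm that computed every Lasso exactly, with a number of arithmetic operations polynomial in the sample size $n$ and the dimension $p$, would settle Smale's ninth problem. Huang and Zhang suggested that the computation becomes easier if the algorithm may choose the penalty weights from a fixed interval. We prove a strong form of this suggestion. For every nonnegative convex loss, a deterministic forward selection finds weights in $[1,1+\eps]$ and an exact minimizer for those weights. It uses a number of ridge fits polynomial in $p$ and $\log(1/\eps)$, with no smoothness, curvature or scale parameter in the bound. In linear regression the algorithm is strongly polynomial, even for exponentially small $\eps$. The method also solves the problem exactly for all but an exponentially small fraction of prescribed weights. For every design matrix, it computes the ordinary Lasso exactly under Gaussian noise, with high probability, in a number of operations polynomial in $n$, $p$ and the logarithm of a signal-to-noise ratio. Path following can take exponentially many steps both with flexible weights and under noise.

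\medskip\noindent{\it Running title:} Exact computation of the Lasso

\noindent{\it Key words:} Weighted Lasso, KKT conditions, strongly polynomial algorithm, ridge regression, quadratic programming, solution path.

\section{Introduction}

Sparse models for high-dimensional data are commonly fitted by minimizing a convex loss plus an $\ell_1$ penalty. The resulting estimator, the Lasso \cite{Tib96}, is used as much for the variables it selects as for its fitted values. Its selection theory concerns exact solutions of the Karush--Kuhn--Tucker (KKT) conditions. When predictors are nearly collinear, a vector that almost minimizes the criterion can have a quite different support. One would therefore like to find the exact solution at a cost that, as for least squares, is polynomial in $n$ and $p$ alone.

The classical exact method follows the piecewise linear solution path \cite{OPT00,EHJT04}. \cite{MY12} showed that this path can have $(3^p+1)/2$ pieces, and \cite{Sha26} gave a version of their example with entries of polynomial length. \cite{LS18} obtained a polynomial bound after a Gaussian perturbation of the design matrix. \cite{BCH23} computed the support at a cost that depends on a condition number of the data.

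General optimization methods have similar restrictions. The operation count of the ellipsoid method for convex quadratic programs grows with the binary length of the data \cite{KTK79}. The methods of \cite{Tar86,VY96} for linear programs and \cite{GS90} for strictly convex quadratic programs remove the dependence on the vectors in the input, but not on the matrices. \cite{Chu15} gave a strongly polynomial algorithm for linear programs with an optimal solution whose nonzero coordinates lie in given ranges of exponentially bounded ratio. Without parameters of this kind, the best bounds known to us are subexponential \cite{Gar95}. Whether linear programming is strongly polynomial is Smale's ninth problem \cite{Sma98}, and the exact Lasso is at least as hard.

Huang and Zhang \cite{HZ12} developed a statistical theory for general convex losses that allows data dependent penalty weights. In their Section 2.1 they remarked that this freedom should also help computation, since an algorithm may stop once the KKT conditions hold for some weights in an interval $[1,C_0]$. They gave no complexity bound. The same relaxation appears in the approximate homotopy of \cite{MY12}, whose bound grows with the logarithm of the range of penalty levels. For least squares the relaxed conditions can also be met by an accurate approximate solution followed by one proximal gradient step, but the accuracy needed depends on the ratio of the penalty level to the scale of the data.

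In this article we show that flexible weights remove all dependence on the data from the cost. We obtain the following results.
\begin{itemize}
\item For every nonnegative convex loss, an exact weighted Lasso with weights in $[1,1+\eps]$ is found with a number of ridge fits polynomial in $p$ and $\log(1/\eps)$. A similar bound holds for most prescribed weights.
\item For quadratic losses, with or without linear equality constraints, the algorithm is strongly polynomial.
\item For every design matrix, the noise of the linear model can take the place of flexible weights, so that the unweighted Lasso is computed exactly.
\item Path following can take exponentially many steps in both settings.
\end{itemize}

Several ingredients come from earlier work. Fixing one variable after each approximate solution is the strategy of \cite{Tar86}. The closest result is that of \cite{Chu15}, which is the counterpart for linear programs of Theorem \ref{th-quad} (ii). We use the accuracy certificates of \cite{NOR10} for cutting plane methods and the isolation argument of \cite{MVV87,BV06}. Our ridge fit is a dual form of minimization over a Euclidean ball, which was studied as an oracle in \cite{CJJ20}.

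Section \ref{sec-def} defines the problem and the ridge fit. Section \ref{sec-gen} treats general convex losses, and Section \ref{sec-quad} treats quadratic losses. Section \ref{sec-noise} concerns the unweighted Lasso. Section \ref{sec-path} gives the lower bounds for path following, and Section \ref{sec-disc} discusses what remains open. The proofs are collected in the appendix.

\section{Absolute penalized minimization with flexible weights}\label{sec-def}

\subsection{The problem and its optimality conditions}

Let the loss $\ell:\R^p\to[0,\infty]$ be convex, lower semicontinuous and finite somewhere. For $\lam>0$ and positive weights $w=(w_1,\ldots,w_p)'$, put
\begin{equation}\label{Lasso}
L_w(\beta)=\ell(\beta)+\lam\sum_{j=1}^p w_j|\beta_j|,\qquad V(w)=\min_\beta L_w(\beta).
\end{equation}
The minimizers form a nonempty compact convex set, and $V(w)\ge0$. A vector $\beta$ belongs to this set exactly when some $g$ satisfies
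\begin{equation}\label{KKT}
-g\in\partial\ell(\beta),\qquad |g_j|\le\lam w_j\ \text{ for all }j,\qquad
g_j=\lam w_j\sgn(\beta_j)\ \text{ if }\beta_j\ne0 .
\end{equation}
The problem with flexible weights is to find $\hw\in[1,1+\eps]^p$ and an exact minimizer $\hbeta$ of $L_{\hw}$. We take $1/\eps$ to be a positive integer. We write $|v|_q$ for the $\ell_q$ norm, $v_A$ for a subvector, and $a_\pm=\max(\pm a,0)$.

The oracle inequalities and the selection theorem of \cite{HZ12} allow any random weights that are bounded above on the true support and bounded below off it. They therefore apply to $\hbeta$ with the bounds $1+\eps$ and $1$. Unequal positive target weights, as in the adaptive Lasso, are handled by rescaling the coordinates.

An operation means an addition, subtraction, multiplication, division or comparison of real numbers. An algorithm is \emph{strongly polynomial} if its number of operations is polynomial in the number of input entries and, for rational input, all intermediate numbers have length polynomial in the length of the input.

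\subsection{Ridge fits}

For $F\subseteq\{1,\ldots,p\}$, $c\in\R^p$ and $t>0$, let
\[
Q_t(\beta)=\ell(\beta)+c'\beta+t|\beta_F|_2 .
\]
Fix an integer $K\ge2$. A \emph{ridge fit} at $(F,c,\rho)$ is any vector $\beta$ with
\begin{equation}\label{fit}
Q_\rho(\beta)\le\max\Big\{0,\ \inf_b Q_{K\rho}(b)\Big\}.
\end{equation}
A minimizer of $Q_t$ for any $t\in[\rho,K\rho]$ qualifies. The zero in (\ref{fit}) covers criteria that are unbounded below.

To explain the name, let $\beta$ minimize the ridge criterion
\begin{equation}\label{ridge}
\ell(\beta)+c'\beta+\nu|\beta_F|_2^2/2 .
\end{equation}
Comparing subgradients shows that $\beta$ minimizes $Q_t$ with $t=\nu|\beta_F|_2$. Thus it suffices to tune the single parameter $\nu$ until $\nu|\beta_F|_2$ is correct within a factor $K$. The limit $\nu=\infty$ is a fit on the variables outside $F$. Our algorithms use the loss only through ridge fits.

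\begin{example}\label{ex-linear}{\bf (Linear regression)}
Here $\ell(\beta)=|y-X\beta|_2^2/(2n)$, where $X\in\R^{n\times p}$ has columns $x_j$. Minimizing (\ref{ridge}) is a linear algebra problem. Nothing is assumed about the rank of $X$.
\end{example}

\begin{example}{\bf (Other regression losses)}
The deviances of logistic and log-linear models are nonnegative and convex. So are the check loss of quantile regression and the hinge loss. The results of Section \ref{sec-gen} apply to all of them.
\end{example}

\begin{example}\label{ex-quad}{\bf (Quadratic losses)}
Call $\ell$ quadratic if it is a convex polynomial of degree at most two on an affine subspace, given by at most $n$ equations, and is infinite elsewhere. Basis pursuit has $\ell=0$ on $\{X\beta=y\}$. The generalized Lasso with penalty $|D\beta|_1$ has $\ell(\theta)=\min\{|y-X\beta|_2^2/(2n):D\beta=\theta\}$. Least absolute deviations is covered by treating the residuals as penalized coordinates. In each case every absolute value in the criterion receives a weight.
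\end{example}

\section{Forward selection for a general convex loss}\label{sec-gen}

In this section we divide the loss by $\lam$ and take $\lam=1$.

\subsection{Two basic lemmas}

Let $A$ be a set of variables with signs $s_j\in\{-1,1\}$, and let $F$ be its complement. We call $(A,s)$ \emph{valid at} $w$ if every minimizer of $L_w$ has $s_j\beta_j>0$ for all $j\in A$. Making the penalty linear on $A$ gives
\[
M_w(\beta)=\ell(\beta)+\sum_{j\in A}w_js_j\beta_j+\sum_{j\in F}w_j|\beta_j| .
\]
We shall look for a vector $b$ that beats the optimal value when its penalty is slightly reduced:
\begin{equation}\label{beat}
M_w(b)-\tau|b_F|_1<V(w).
\end{equation}
Such a vector need not be close to a minimizer. Nevertheless, its largest coordinate in $F$ identifies a selected variable once the weights are moved a little.

\begin{lemma}\label{lem-sign}
Suppose $(A,s)$ is valid at $w$.\\
(i) The functions $M_w$ and $L_w$ have the same minimizers and the same minimum.\\
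(ii) If (\ref{beat}) holds with $\tau>0$, then $b_F\ne0$. Let $j$ maximize $|b_j|$ over $F$, and let $\tilde w$ satisfy
\begin{equation}\label{move}
\tilde w_A=w_A,\qquad \tilde w_j=w_j-2p\tau>0,\qquad w_i\le\tilde w_i\le w_i+\tau\ \text{ for }i\in F\setminus\{j\}.
\end{equation}
Then $M_{\tilde w}(b)<V(w)$, and every $\beta$ with $M_{\tilde w}(\beta)<V(w)$ has $\sgn(\beta_j)=\sgn(b_j)$.
\end{lemma}

The error term in (\ref{beat}) is proportional to the size of $b$. For this reason it can be attained without reference to the scale of the problem.

\begin{lemma}\label{lem-cut}
Suppose $(A,s)$ is valid at a rational $w\in[1,2]^p$, and let $\tau\in(0,1/2]$ be rational. With $O\{p^2\log(pK/\tau)\}$ ridge fits one can find either a minimizer of $L_w$ with support $A$, or a vector $b$ satisfying (\ref{beat}). The number of further operations is polynomial in $p$ and the binary lengths of $w$, $\tau$ and $K$.
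\end{lemma}

\subsection{Weights chosen by the algorithm}

Define $\delta_k=\eps(4p)^{-k}$, $\omega_0=1$ and $\omega_{k+1}=\omega_k+\delta_k/2$. Start from $A=\emptyset$, and in round $k=0,1,\ldots$ proceed as follows.
\begin{enumerate}
\item Give weight $\omega_{k+1}$ to every variable in $F$, and apply Lemma \ref{lem-cut} with $\tau=\delta_{k+1}$.
\item If a minimizer is returned, output it with the current weights and stop.
\item Otherwise let $j$ maximize $|b_j|$ over $F$. Add $j$ to $A$, put $s_j=\sgn(b_j)$, and fix its weight at $\omega_k$.
\end{enumerate}
No variable is ever removed, and the weight of a selected variable depends only on its order of entry.

\begin{theorem}\label{th-flex}
For every loss in Section \ref{sec-def}, the procedure returns weights $\hw\in[1,1+\eps]^p$ and an exact minimizer $\hbeta$ of $L_{\hw}$. If $\hbeta$ has $d$ nonzero coordinates, the procedure takes $d+1$ rounds and at most
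\[
C(d+1)p^2\big\{(d+1)\log(2p)+\log(K/\eps)\big\}
\]
ridge fits, where $C$ is an absolute constant. The number of further operations is polynomial in $p$ and $\log(K/\eps)$.
\end{theorem}

\subsection{Weights prescribed in advance}

Say that the problem at $w$ has \emph{margin} $\gamma\in(0,1/2]$ if, for each $j$, either no minimizer of $L_w$ has $\beta_j=0$, or $V(w)$ is unchanged when $w_j$ is multiplied by $1-\gamma$. Since $V$ is nondecreasing in each weight, margin $\gamma$ implies every smaller margin. A sufficient condition is that the minimizer $\beta$ is unique and that some $g$ in (\ref{KKT}) satisfies
\begin{equation}\label{margin}
|g_j|\le(1-\gamma)w_j\quad\text{whenever }\beta_j=0 .
\end{equation}

\begin{theorem}\label{th-fixed}
(i) Suppose the problem at $w$ has a known margin $\gamma$. Then an exact minimizer of $L_w$ can be found with $O\{(d+1)p^2\log(pK/\gamma)\}$ ridge fits in the coordinates $w_j\beta_j$, where $d$ is the size of its support. The number of further operations is polynomial in $p$ and $\log(K/\gamma)$.\\
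(ii) For every loss and every $\alpha\in(0,1)$, the problem has margin $\alpha\eps/(2p)$ at all $w\in[1,1+\eps]^p$ outside a set of relative volume at most $\alpha$.
\end{theorem}

\begin{remark}
Random weights are used for statistical reasons in the randomized Lasso of \cite{MB10}. By Theorem \ref{th-fixed}, with uniform weights and a given $K$, that estimator is computed exactly by a number of ridge fits polynomial in $p$ and $\log\{1/(\alpha\eps)\}$. This holds with probability $1-\alpha$ for every data set.
\end{remark}

\section{Strongly polynomial time in linear regression}\label{sec-quad}

For a quadratic loss it remains to tune $\nu$ in (\ref{ridge}). Bisection is not enough, because the relevant range of $\nu$ is not bounded in terms of $p$. We use rational approximations to the eigenvalues instead. Strongly polynomial solutions of related trust region problems appear in \cite{DMNV}. The rough tuning needed here has a short direct proof.

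\begin{lemma}\label{lem-ridge}
For a quadratic loss and $K=5p^2$, each ridge fit requested in Lemma \ref{lem-cut} can be computed in strongly polynomial time. If the computed fit has $\beta_F=0$, then it minimizes $Q_{K\rho}$.
\end{lemma}

\begin{theorem}\label{th-quad}
Let $\ell$ be as in Example \ref{ex-linear} or \ref{ex-quad}, and let $\lam>0$ be arbitrary.\\
(i) A deterministic algorithm finds $\hw\in[1,1+\eps]^p$ and a pair $(\hbeta,g)$ satisfying (\ref{KKT}) exactly at $\hw$. Its number of operations is polynomial in $n$, $p$ and $\log(1/\eps)$. It is strongly polynomial whenever $\log(1/\eps)$ is bounded by a fixed polynomial in $n$ and $p$.\\
(ii) If the problem at a prescribed $w$ has margin $\gamma$, known or not, a deterministic algorithm finds a pair satisfying (\ref{KKT}) exactly at $w$. Its number of operations is polynomial in $n$, $p$ and $\log(1/\gamma)$.
\end{theorem}

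By duality, the theorem is also a statement about convex quadratic programming.

\begin{corollary}\label{cor-QP}
Let $h$ be a convex polynomial of degree at most two on a linear subspace of $\R^p$, given by at most $p$ equations. With a number of operations polynomial in $p$ and $\log(1/\eps)$, one can find $\hw\in[1,1+\eps]^p$ and an exact minimizer of $h(g)$ on that subspace subject to $|g_j|\le\hw_j$ for all $j$.
\end{corollary}

The following observation shows what it would mean to take $\eps=0$. It is close to the reductions in \cite{Jag14,DHR20}.

\begin{proposition}\label{prop-LP}
If the unweighted Lasso in Example \ref{ex-linear} can be computed in strongly polynomial time for all inputs, then so can the solution of every linear program.
\end{proposition}

\section{The unweighted Lasso under noise}\label{sec-noise}

Noise in the response does not by itself give a margin of guaranteed size, because two almost equal columns have almost equal correlations with the residual. It does keep the nonzero coefficients of some solution away from zero. This gives a margin for the dual problem, to which Theorem \ref{th-quad} also applies.

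\begin{theorem}\label{th-noise}
There is a deterministic algorithm with input $(X,y,\lam)$ whose output, whenever it stops, is an exact minimizer of $|y-X\beta|_2^2/(2n)+\lam|\beta|_1$, and which has the following property. Let $X$ be any matrix with $|x_j|_2\le\sqrt n$ for all $j$, and let $y\sim N(\mu,\sigma^2I)$ with any $\mu\in\R^n$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$ the algorithm stops within a number of operations polynomial in
\[
n,\qquad p,\qquad \log(1/\alpha),\qquad \log\{2+|y|_2^2/(\lam\sigma)\}.
\]
\end{theorem}

At the usual level $\lam\asymp\sigma\sqrt{(\log p)/n}$, the bound is polynomial in $n$, $p$ and $\log(1/\alpha)$ even when $|\mu|_2/\sigma$ is exponentially large. The columns may be repeated or arbitrarily close to collinear, and no sparsity is assumed.

\begin{remark}
The theorem extends to every stage of the multistage Lasso with the capped $\ell_1$ penalty \cite{Zha10}, whose data dependent weights are $0$ or $1$. For each set of unpenalized variables, project $y$ and the other columns on the orthogonal complement of their span. The proof applies to the projected problem, since it uses only the law of $y$ along the projected columns. Replacing $\alpha$ by $2^{-p}\alpha$ covers all such sets at once.
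\end{remark}

\section{Lower bounds for path following}\label{sec-path}

One might hope that flexible weights or noise would simply make the solution path short. The next theorem shows that they do not.

\begin{theorem}\label{th-path}
Consider the loss in Example \ref{ex-linear}, and let $m\ge2$.\\
(i) Let $1\le C_0<2$. There are $X$ and $y$, with $n=2m+1$ and $p=4m$, that have the following property. Suppose that for each $\lam>0$ the vector $\beta(\lam)$ minimizes (\ref{Lasso}) for some $w(\lam)\in[1,C_0]^p$. If $\beta(\lam)$ is piecewise linear, continuous or not, then it has at least $2^{m-1}$ pieces.\\
(ii) There are $X$ and $\mu$, with $n=2m+2$, $p=4m+2$, $\sqrt n/5\le|x_j|_2\le\sqrt n$ and $|\mu|_2=O(\sigma n\sqrt{\log n})$, that have the following property. For $y\sim N(\mu,\sigma^2I)$, with probability at least $1-1/n$, every continuous piecewise linear path of unweighted Lasso solutions has at least $2^m$ pieces in the range
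\[
4\sigma\sqrt{(\log n)/n}\le\lam\le28\sigma\sqrt{(\log n)/n}.
\]
\end{theorem}

In the example of part (ii), homotopy takes exponential time to reach the lower end of this range, while the algorithm of Theorem \ref{th-noise} takes polynomial time. Both constructions make the Lasso evaluate a composition of piecewise linear maps. Part (ii) uses the familiar iterated tent map, as in \cite{Tel16}. Part (i) uses doubly exponential entries, as does the lower bound of \cite{ABGJ18} for central paths.

\section{Discussion}\label{sec-disc}

We have shown that an exponentially small freedom in the penalty weights makes exact $\ell_1$ penalized minimization polynomially reducible to ridge fitting, uniformly over all nonnegative convex losses. In linear regression this gives a strongly polynomial algorithm. The same method computes the ordinary Lasso for every design when the response is noisy.

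These results do not solve Smale's problem. They show that for each design and response the difficult weights have exponentially small volume, but the unit weights in Proposition \ref{prop-LP} may be among them. For losses that are not quadratic, we bound the number of ridge fits and not the cost of a fit. The degrees of our polynomials are high, and we make no claim about practical speed.

Two questions remain. We do not know whether Theorem \ref{th-path} (i) holds for every constant $C_0$. We also do not know whether the converse of Proposition \ref{prop-LP} is true.

\section{Appendix}

\pf{Lemma \ref{lem-sign}}
(i) The two functions agree on the closure of the open set $U=\{\beta:s_j\beta_j>0,\ j\in A\}$. A minimizer of $L_w$ lies in $U$, so it is a local and hence a global minimizer of $M_w$. Suppose $M_w$ also had a minimizer outside $U$. The segment joining the two would contain a minimizer of $M_w$ on the boundary of $U$. That point would minimize $L_w$, contrary to validity.

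(ii) If $b_F=0$, then (\ref{beat}) gives $M_w(b)<V(w)$, contrary to (i). Since $|b_F|_1\le p|b_j|$,
\[
M_{\tilde w}(b)\le M_w(b)+\tau|b_F|_1-2p\tau|b_j|\le M_w(b)-\tau|b_F|_1<V(w).
\]
If $\beta_j=0$, then $M_{\tilde w}(\beta)\ge M_w(\beta)\ge V(w)$. Thus the convex set $\{M_{\tilde w}<V(w)\}$ contains $b$ and misses the hyperplane $\{\beta_j=0\}$. It therefore lies on the same side of that hyperplane as $b$. \qed

\pf{Lemma \ref{lem-cut}}
Put $\rho=\tau/K$ and
\[
{\cal B}=\{c:\ c_j=w_js_j\ \text{ for }j\in A,\quad |c_j|\le w_j-\tau\ \text{ for }j\in F\}.
\]
We request fits at $(F,c,\rho)$ only for $c\in{\cal B}$. To see that they exist, take a minimizing sequence for $Q_{K\rho}$. If $\beta_F$ is unbounded along it, then $Q_\rho=Q_{K\rho}-(K-1)\rho|\beta_F|_2$ is unbounded below. Otherwise $M_w$ is bounded above along it. The sublevel sets of $M_w$ are bounded because its set of minimizers is nonempty and bounded, so $Q_{K\rho}$ then has a minimizer.

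For $c\in{\cal B}$ we have $Q_{K\rho}\le M_w$ pointwise. Since $\min M_w=V(w)\ge0$, every fit satisfies
\begin{equation}\label{cut}
\ell(\beta)+c'\beta+\rho|\beta_F|_2\le V(w).
\end{equation}
If $\beta_F=0$, this reads $M_w(\beta)\le V(w)$. By Lemma \ref{lem-sign} (i), $\beta$ then minimizes $L_w$ and has support $A$, and we stop. This always happens when $F$ is empty. Assume from now on that it never happens.

Identify ${\cal B}$ with a box in $\R^F$, whose sides have length between $1$ and $4$. Run the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS88} from a ball containing it. If the current center is outside ${\cal B}$, cut with a violated side. If the center $c^t$ is in ${\cal B}$, obtain a fit $\beta^t$ and put
\[
m_t=|\beta^t_F|_\infty,\qquad u^t=\beta^t_F/m_t .
\]
Round $u^t$ by bisection to a dyadic vector $\bar u^t$ with $|\bar u^t|_\infty=1$ and $|\bar u^t-u^t|_\infty\le\rho/(8p)$. Keep the half-space $\{x:\langle\bar u^t,(x-c^t)_F\rangle\ge0\}$.

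The method maintains an ellipsoid containing all points of ${\cal B}$ that satisfy every cut. After $O\{p^2\log(p/\rho)\}$ steps its volume is less than $\{\rho/(2p)\}^{|F|}$. Its centers and running time are polynomially bounded in $p$ and the lengths of $w$ and $\rho$. At that point,
\begin{equation}\label{small}
\max_{x\in{\cal B}}\min_t\ \langle\bar u^t,(x-c^t)_F\rangle<\rho/2 .
\end{equation}
Indeed, if the minimum were at least $\rho/2$ at some $x$, all points of ${\cal B}$ within $\ell_\infty$ distance $\rho/(2p)$ of $x$ would satisfy every cut. These points include a cube of side $\rho/(2p)$.

By linear programming duality, (\ref{small}) gives a probability vector $(\alpha_t)$ with $\sum_t\alpha_t\langle\bar u^t,(x-c^t)_F\rangle<\rho/2$ for all $x\in{\cal B}$. This linear program involves only the rounded vectors, the centers and the sides of the box. It is therefore solved within the stated bound by any polynomial-time method. Since $|x-c^t|_1\le4p$,
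\[
\sum_t\alpha_t\langle u^t,(x-c^t)_F\rangle<\rho\qquad\text{for all }x\in{\cal B}.
\]
Let $Z=\sum_t\alpha_t/m_t$ and $b=Z^{-1}\sum_t(\alpha_t/m_t)\beta^t$. By convexity, (\ref{cut}) and $|\beta^t_F|_2\ge m_t$,
\[
\ell(b)+x'b\le V(w)+Z^{-1}\sum_t\alpha_t\big\{\langle u^t,(x-c^t)_F\rangle-\rho\big\}<V(w)
\]
for all $x\in{\cal B}$. The maximum of the left side over ${\cal B}$ is $M_w(b)-\tau|b_F|_1$, which proves (\ref{beat}). \qed

\pf{Theorem \ref{th-flex}}
At the start of round $k$, let ${\cal W}_k$ consist of the weight vectors that have the fixed values on $A$ and lie in $[\omega_k,\omega_k+\delta_k]$ on $F$. The definitions give ${\cal W}_{k+1}\subseteq{\cal W}_k\subseteq[1,1+\eps]^p$. We claim that $(A,s)$ is valid throughout ${\cal W}_k$. This is trivial for $k=0$.

Assume the claim for $k$. The vector $w$ used in round $k$ belongs to ${\cal W}_k$, so Lemma \ref{lem-cut} applies. Suppose it returns $b$, and $j$ is selected. Since $\omega_k=\omega_{k+1}-2p\delta_{k+1}$, every $\tilde w\in{\cal W}_{k+1}$ satisfies (\ref{move}). Let $\beta$ minimize $L_{\tilde w}$. The old pair $(A,s)$ is valid at $\tilde w$, so $\beta$ has the correct signs on $A$ and minimizes $M_{\tilde w}$. By Lemma \ref{lem-sign} (ii), $M_{\tilde w}(\beta)\le M_{\tilde w}(b)<V(w)$, and hence $s_j\beta_j>0$. This proves the claim.

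In round $k$ we have $|A|=k$, so the procedure stops by round $p$. Its output has support $A$, so the last round is $k=d$. The numbers $\omega_{k+1}$ and $\delta_{k+1}$ have length $O\{(k+1)\log(2p)+\log(1/\eps)\}$. Summing the bounds of Lemma \ref{lem-cut} completes the proof. \qed

\pf{Theorem \ref{th-fixed}}
(i) Rescale so that all $w_j=1$, and round $\gamma$ down to a power of two. Run the same forward selection with the weights held at $w$ and with $\tau=\gamma/(2p)$ in every round. It suffices to show that $(A,s)$ stays valid at $w$.

Suppose $j$ is selected with sign $s_j$. Let $\tilde w$ be $w$ with its $j$th entry lowered to $1-\gamma$, so that (\ref{move}) holds. Let $\beta$ minimize $L_w$. If $\beta_j=0$, the margin condition shows that $\beta$ also minimizes $L_{\tilde w}$, with value $V(w)$. Since $\beta$ has strict signs on $A$, it is then a local and hence a global minimizer of $M_{\tilde w}$. This contradicts $M_{\tilde w}(b)<V(w)$. Thus $\beta_j\ne0$, and $M_{\tilde w}(\beta)=V(w)-\gamma|\beta_j|<V(w)$. Lemma \ref{lem-sign} (ii) now gives $s_j\beta_j>0$.

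(ii) Fix all weights except the $j$th. Let $v(t)$ be the optimal value when that weight is $t$, and let $v(\infty)\le\infty$ be the optimal value under the constraint $\beta_j=0$. Then $v$ is nondecreasing and $v(t)\le v(\infty)$. Put $t_j=\inf\{t>0:v(t)=v(\infty)\}$, with $\inf\emptyset=\infty$.

If $w_j<t_j$, no minimizer has $\beta_j=0$. If $(1-\gamma)w_j>t_j$, multiplying $w_j$ by $1-\gamma$ leaves the value unchanged. Since $w_j\le2$, the margin condition can fail at $j$ only for $w_j\in[t_j,t_j+2\gamma]$. By Fubini's theorem and the union bound, the exceptional set has relative volume at most $2p\gamma/\eps$. \qed

\pf{Lemma \ref{lem-ridge}}
Determinants, orthogonal projections and solutions of linear systems can be computed in strongly polynomial time \cite[Section 1.4]{GLS88}. Euclidean norms are compared through their squares.

First minimize $\ell(\beta)+c'\beta$ over $\beta_A$ for fixed $\beta_F$. This function of $\beta_A$ is bounded below because $M_w$ is, so a minimizer is given by a linear system. The partial minimum is finite on an affine set $v_0+{\cal L}$, where ${\cal L}$ is a subspace and $v_0\perp{\cal L}$. At $\beta_F=v_0+v$ with $v\in{\cal L}$ it equals
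\[
q_0+v'Gv/2-z'v,
\]
where $G$ is nonnegative definite with range in ${\cal L}$, and $z\in{\cal L}$. It remains to choose $\beta_F$.

Let $z_0\in{\cal L}$ be the projection of $z$ on the kernel of $G$. If $|z_0|_2>2\rho$, then at $\beta_F=v_0+tz_0$ with $t>0$,
\[
Q_\rho\le q_0+\rho|v_0|_1-t|z_0|_2^2/2 .
\]
Choosing $t>0$ to make the right side nonpositive gives a fit with $\beta_F\ne0$. Assume henceforth that $|z_0|_2\le2\rho$.

Put $f(\nu)=\nu(G+\nu I)^{-1}z$ and $f(\infty)=z$. In an eigenbasis of $G$ one sees that $|f(\nu)|_2$ is nondecreasing and $|f(\nu)|_2/\nu$ is nonincreasing. Let $D=(1+p)\sqrt p$. We shall find $\nu_*\in(0,\infty]$ with
\begin{equation}\label{nustar}
|f(\nu_*)|_2\le2D\rho,\qquad\text{and}\qquad |f(\nu_*)|_2\ge\rho\ \text{ if }\nu_*<\infty .
\end{equation}

Let $\sigma_1\ge\cdots\ge\sigma_r$ be the positive eigenvalues of $G$, and write $\det(I+tG)=\sum_ke_kt^k$. The coefficients $e_k$ are found by interpolation. For $1\le k\le r$, the ratios $\nu_k=e_k/e_{k-1}$ satisfy
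\begin{equation}\label{eig}
\sigma_k/p\le\nu_k\le p\sigma_k .
\end{equation}
Indeed, every set of $k$ indices contains one that is at least $k$, so $e_k\le p\sigma_ke_{k-1}$. Every set of $k-1$ indices omits one that is at most $k$, so $ke_k\ge\sigma_ke_{k-1}$.

Let $k$ be the largest index with $|f(\nu_k)|_\infty>\rho$, or $0$ if there is none. Let $\bar z$ be the component of $z$ orthogonal to the first $k$ eigenvectors. Then $|\bar z|_2\le D\rho$. For $k=r$ this holds because $\bar z=z_0$. For $k<r$, (\ref{eig}) gives $|\bar z|_2\le(1+p)|f(\nu_{k+1})|_2\le D\rho$.

If $k=0$, take $\nu_*=\infty$. Otherwise take $\nu_*=\nu_k\rho/|f(\nu_k)|_\infty<\nu_k$. Then $|f(\nu_*)|_2\ge(\nu_*/\nu_k)|f(\nu_k)|_2\ge\rho$. For $i\le k$, (\ref{eig}) gives $1/(\sigma_i+\nu_*)\le(1+p)/(\sigma_i+\nu_k)$. Hence
\[
|f(\nu_*)|_2\le(1+p)(\nu_*/\nu_k)|f(\nu_k)|_2+|\bar z|_2\le2D\rho ,
\]
and (\ref{nustar}) holds.

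Finally let $\nu=\min\{\nu_*,\rho/|v_0|_\infty\}$, with $\rho/0=\infty$. If $\nu=\infty$, then $v_0=0$ and $|z|_2\le K\rho$, so $\beta_F=0$ minimizes $Q_{K\rho}$. Otherwise the minimizer of (\ref{ridge}) has $\beta_F=v_0+f(\nu)/\nu$, and
\[
\rho\le\nu|\beta_F|_2=\{\nu^2|v_0|_2^2+|f(\nu)|_2^2\}^{1/2}\le(\sqrt p+2D)\rho\le K\rho .
\]
This is a ridge fit with $\beta_F\ne0$. \qed

\pf{Theorem \ref{th-quad}}
(i) Take $\lam=1$ as before, and combine Theorem \ref{th-flex} with Lemma \ref{lem-ridge}. The last fit $\hbeta$ minimizes $Q_\tau$ for some $c\in{\cal B}$. Hence some $g\in-\partial\ell(\hbeta)$ has $g_A=c_A$ and $|g_F-c_F|_2\le\tau$. The set $\partial\ell(\hbeta)$ is affine, so such a $g$ is found by least squares. It satisfies (\ref{KKT}).

For rational input, each fit is computed from the original data and from numbers $c$ and $\rho$ of length polynomial in $p$ and $\log(1/\eps)$. The vector $b$ combines polynomially many fits, and only an index and a sign are passed to the next round. Thus all intermediate numbers have polynomial length.

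(ii) Run the algorithm of Theorem \ref{th-fixed} (i) with trial margins $2^{-1},2^{-2},2^{-4},\ldots$, and compute $g$ as above. Abandon a run if the partial minimization in Lemma \ref{lem-ridge} is unbounded, if $b_F=0$, or if the output violates (\ref{KKT}). Each event is detected by linear algebra and comparisons. A run has at most $p+1$ rounds and obeys the operation bound for its trial margin, whether or not that margin is correct. The first trial margin not exceeding $\gamma$ is at least $\gamma^2$, and its run succeeds. \qed

\pf{Corollary \ref{cor-QP}}
Set $h=\infty$ off the subspace, and define
\begin{equation}\label{dual}
\ell(v)=h(0)+\sup_g\{-v'g-h(g)\}.
\end{equation}
This is a nonnegative quadratic loss, and it is computed by linear algebra. We have $-g\in\partial\ell(v)$ if and only if $-v\in\partial h(g)$. With $\lam=1$, the other conditions in (\ref{KKT}) say that $g$ lies in the box $\prod_j[-w_j,w_j]$ and that $v$ is in its normal cone at $g$. Hence the vector $g$ returned by Theorem \ref{th-quad} minimizes $h$ on the box. \qed

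\pf{Proposition \ref{prop-LP}}
By \cite{DHR20}, linear programming reduces in strongly polynomial time to deciding whether $0$ is in the convex hull of the columns of a given matrix $H$. Form $X$ by appending a row of ones to $H$, and take $y=(0,\ldots,0,2)'$ and $\lam=1/n$. With $t=\sum_j\beta_j$, the criterion multiplied by $n$ is
\[
3/2+|H\beta|_2^2/2+(t-1)^2/2+(|\beta|_1-t).
\]
Its minimum equals $3/2$ exactly when some $\beta\ge0$ has $t=1$ and $H\beta=0$. \qed

\pf{Theorem \ref{th-noise}}
We may assume $y\ne0$. Let $\bar y=y/\sqrt n$, and let $Z=(X,-X)/\sqrt n$ have columns $z_j$, so that $|z_j|_2\le1$. Writing $\beta$ as a difference of two nonnegative vectors turns the Lasso into the minimization of
\[
f(u)=|\bar y-Zu|_2^2/2+\lam\sum_{j=1}^{2p}u_j\qquad\text{over }u\ge0 .
\]
Comparison with $u=0$ shows that every solution has $u_j\le R=|\bar y|_2^2/(2\lam)$. The problem is therefore equivalent to minimizing $h(g)=f(R({\bf 1}+g))$ over $[-1,1]^{2p}$. The algorithm applies Theorem \ref{th-quad} (ii) to the loss (\ref{dual}), with unit weights and unit penalty level, and recovers $u$ from $g$. Any output is correct by the proof of Corollary \ref{cor-QP}. It remains to bound the margin.

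All solutions $u$ have the same residual $r=\bar y-Zu$. Let $E=\{j:z_j'r=\lam\}$. The solutions are exactly the nonnegative $u$ supported on $E$ with $Zu=\bar y-r$. The pairs $(v,g)$ satisfying (\ref{KKT}) for the loss (\ref{dual}) are those in which $g$ minimizes $h$ on the box and
\[
v=-\nabla h(g)=R(Z'r-\lam{\bf 1}).
\]
Thus $v$ is unique, and $v_j=0$ exactly for $j\in E$. Suppose some solution has $u_j\ge\eta/p$ for all $j\in E$. Then $-1+\eta/(pR)\le g_j\le0$ on $E$, and (\ref{margin}) holds with $\gamma=\min\{1/2,\eta/(pR)\}$.

We now show that such a solution exists with high probability. Fix a possible set $E$. It contains at most one column from each pair $\pm x_j/\sqrt n$. Let $N_E$ be the cone generated by its columns. Within their span, $N_E$ is defined by at most $2^{|E|}$ facet inequalities $a'x\ge0$, where each $a$ is a unit vector in that span. The equations $Z_E'r=\lam{\bf 1}$ determine the projection $r_E$ of $r$ on the span, so $r_E$ is nonrandom for fixed $E$. The variable $a'(\bar y-r_E)$ is normal with standard deviation $\sigma/\sqrt n$, and it falls in $[0,\eta)$ with probability at most $\eta\sqrt n/\sigma$.

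There are at most $\sum_E2^{|E|}\le5^p$ pairs $(E,a)$. Take $\eta=\alpha\sigma5^{-p}/\sqrt n$. With probability at least $1-\alpha$, the realized $E$ then satisfies $a'(\bar y-r)\ge\eta$ for all its facets. Since $(\eta/p)\sum_{j\in E}z_j$ has norm at most $\eta$,
\[
\bar y-r-(\eta/p)\sum_{j\in E}z_j\in N_E .
\]
This gives the required solution. Consequently $1/\gamma\le2+p5^p|y|_2^2/(\alpha\lam\sigma)$, and Theorem \ref{th-quad} (ii) gives the stated bound. \qed

\medskip
Both parts of Theorem \ref{th-path} use the following lemma. Consider a vector $\theta$ and pairs $u_i^\pm$, $1\le i\le N$, subject to $u_i^+-u_i^-=a_i$. Here $a_i$ is an affine function of $\theta$ and the earlier pairs. Write $u_i^\pm=(a_i)_\pm+e_i$, so that $(\theta,e)$ are free coordinates.

\begin{lemma}\label{lem-net}
Suppose $\chi_i(\cdot,0)$ is $2$-Lipschitz and $\chi_i(a,e)\ge\chi_i(a,0)+c|e|$ with $c>0$. There is a constant $\Lambda$, depending only on the linear parts of the $a_i$, such that for $0<\eta<\min(1,c/\Lambda)$ the function
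\[
|\theta-\theta_0|_2^2/2+\lam\sum_{i=1}^N\eta^i\chi_i(a_i,e_i)
\]
attains its minimum, and every minimizer has $e=0$ and $|\theta-\theta_0|_2\le\Lambda\lam\eta$.
\end{lemma}

\pf{Lemma \ref{lem-net}}
Each $a_i$ is Lipschitz in $(\theta,e)$ and depends on $e_l$ only for $l<i$. Let $\Lambda$ be $2N$ times a common Lipschitz constant. If $i$ is the last index with $e_i\ne0$, set $e_i$ to zero. This leaves the earlier terms of the sum unchanged and lowers the $i$th by at least $c\eta^i|e_i|$. It raises the later terms by at most $\Lambda\eta^{i+1}|e_i|$ in total. Repeating the step strictly improves any point until $e=0$. On $\{e=0\}$ the sum is $\Lambda\eta$-Lipschitz in $\theta$, which gives the remaining claims. \qed

\pf{Theorem \ref{th-path}}
We construct the examples for the loss $|y-X\beta|_2^2/2$ and rescale afterwards. In both parts we replace two penalty terms $|\beta_0|$ and $|\beta_1|$ by $\beta_0$ and $\beta_1$. This can only lower the criterion. If the minimizers of the lowered criterion exist and have $\beta_0,\beta_1>0$, they are exactly the minimizers of the original one.

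(i) For $0\le l<2^m$, let $\lam_l=16^{l-2^m}$ and $I_l=[\lam_l/2,3\lam_l]$. For $2\le k\le m$, let $D_k=16^{2^{k-1}}$. Let $f_k(t)$ be the continuous function that equals $t$ for $t\le\lam_0D_k/4$, equals $t/D_k$ for $t\ge\lam_0D_k/2$, and is affine in between. It fixes $I_l$ for $l<2^{k-1}$, and maps $I_l$ onto $I_{l-2^{k-1}}$ for $2^{k-1}\le l<2^k$. Hence
\[
f_2\circ\cdots\circ f_m(\theta)-4\lam_0
\]
is negative on $I_l$ for even $l$ and positive for odd $l$. Each $f_k$ is an affine function plus multiples of two positive parts. We can therefore choose $N=2m-1$ pairs so that $a_N$ equals this expression when $e=0$.

Since $C_0<2$, there is a $\kappa$ with $(C_0-1)/2<\kappa<1/C_0$. Take the $4m$ coefficients
\[
\beta_1=1-\theta,\qquad \beta_i^\pm=\eta^iu_i^\pm,\qquad \beta_0=B-\kappa\sum_i(\beta_i^++\beta_i^-).
\]
They are subject to $N+1$ linear equations. Let the loss be $(1-\beta_1)^2/2$. For $w\in[1,C_0]^p$, the lowered criterion has the form in Lemma \ref{lem-net}, up to a constant, with $\theta_0=\lam w_1$ and
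\[
\chi_i=w_i^+|u_i^+|+w_i^-|u_i^-|-\kappa w_0(u_i^++u_i^-).
\]
This function is $2$-Lipschitz in $a_i$ at $e_i=0$, and it is convex in $e_i$. At $e_i=0$ its right derivative is at least $2-2\kappa C_0>0$, and its left derivative is at most $C_0-1-2\kappa<0$. Thus the lemma applies uniformly in $w$.

Fix $\eta$ small enough for the lemma and with $\Lambda\eta\le1/2$. At $\lam=\lam_l$, every minimizer then has $e=0$ and $\theta\in I_l$. In particular $\beta_1>0$, and $\beta_0>0$ if $B$ is large. The sign of $\beta_N^+-\beta_N^-$ is therefore $(-1)^{l+1}$, whatever the weights.

Now drop the equations and add $T$ times their squared violations to the loss. This is a least squares loss with $N+2=2m+1$ rows. The sign statement remains true for large $T$. Otherwise there would be an $l$, a sequence $T\to\infty$, and weights and minimizers that violate it. Comparison with a fixed feasible point shows that these minimizers are bounded and that their violations of the equations tend to zero. A subsequence would converge to a minimizer of the constrained problem at the limiting weights, contradicting its strict sign.

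An affine function cannot alternate in sign at three consecutive $\lam_l$. Each piece of the path thus contains at most two of these $2^m$ points, which proves (i).

(ii) Take coefficients $\beta_0$, $\beta_1$ and $u_i^\pm$, $1\le i\le2m$. Define
\[
b_1=\beta_1-2,\qquad b_{2k}=4-4(u_{2k-1}^++u_{2k-1}^-),\qquad b_{2k+1}=u_{2k}^+-2,\qquad 1\le k\le m .
\]
Let the $2m+2$ residuals of the regression, with noise vector $\xi$, be
\begin{gather*}
8m+4+\xi_0-\beta_0-\sum_i(1-\eta^i)(u_i^++u_i^-),\qquad 4+\xi_*-\beta_1,\\
r_i=b_i+\xi_i-u_i^++u_i^-,\qquad 1\le i\le2m .
\end{gather*}
This defines a design $X^0$ with column norms in $[1,5]$, and a response $y^0$ whose mean has norm $O(m)$. Suppose $|\xi|_\infty\le1/20$ and $1/2\le\lam\le7/2$.

Minimizing the lowered criterion over $\beta_0$ sets the first residual equal to $\lam$. What remains has the form in Lemma \ref{lem-net}, up to a constant, with $\theta=(\beta_1,r)$, $\theta_0=(4+\xi_*-\lam,0)$, $a_i=b_i+\xi_i-r_i$ and
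\[
\chi_i=u_i^++u_i^-+2\eta^{-i}\{(u_i^+)_-+(u_i^-)_-\}.
\]
For $\eta\le1/2$ we have $\chi_i(a,0)=|a|$ and $\chi_i(a,e)\ge|a|+2|e|$. Fix $\eta$ small enough, independently of $\xi$ and $\lam$. Every minimizer then has $e=0$ and $|\theta-\theta_0|_\infty\le1/20$. Writing $t_k=b_{2k+1}$, we obtain
\[
|t_0-(2-\lam)|\le\frac1{10},\qquad t_k=\big(4-4|t_{k-1}+\zeta_k|+\zeta_k'\big)_+-2,\qquad |\zeta_k|,|\zeta_k'|\le\frac1{10}.
\]
It follows that $|t_k|\le2.1$, $|a_{2k-1}|\le2.2$ and $|a_{2k}|\le5$. Hence $\sum_i(u_i^++u_i^-)\le8m$, and both $\beta_0$ and $\beta_1$ are positive.

Along a continuous path, $t_0$ crosses $[-1,1]$ as $\lam$ runs through $[1/2,7/2]$. Moreover, $t_k\le-3/2$ when $|t_{k-1}|\ge1$, and $t_k\ge3/2$ when $t_{k-1}=0$. Each crossing by $t_{k-1}$ thus produces an upward and then a downward crossing by $t_k$. So $t_m$, an affine function of the coefficients, makes $2^m$ alternating crossings, and the path has at least $2^m$ pieces.

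Finally put $X=\sqrt nX^0/5$ and $y=\sqrt n\kappa y^0$, where $\kappa=40\sigma\sqrt{(\log n)/n}$ and the entries of $\xi$ are independent $N(0,\sigma^2/(n\kappa^2))$. After rescaling the coefficients, a penalty level $\lam$ above corresponds to $\kappa\lam/5$ for the loss in Example \ref{ex-linear}. This gives the stated range. The event $|\xi|_\infty>1/20$ has probability at most $ne^{-2\log n}=1/n$. \qed

\end{document}
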